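# Inclusive Estimators over Coordinated Samples: How Much Can the Extra Keys Hurt?

Claude

*Autonomous unpublished manuscript*

## Abstract

A data set with several weight assignments can be summarized by the union of coordinated bottom-$k$ samples, one for each assignment. The *inclusive* estimator uses every key in this union. Key by key, its variance is at most that of the *plain* estimator, which uses one embedded sample. We ask whether the extra keys can nevertheless hurt the estimate of a subpopulation's weight, and by how much.

For shared-seed priority samples with $k\ge2$, they can, but only by a constant factor, whatever the number of assignments. The worst-case variance ratio is exactly $\frac12+\frac1{\sqrt e}\approx1.107$ in the limit of low sampling rates, and lies between $9/8$ and $3/2$ in general. The loss comes from covariances. These were conjectured to be zero, but can be positive.

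Our main tool is an exact identity for products of adjusted weights. It also yields an unbiased variance estimator, a sharp factor of $3$ between the variance and the sum of per-key variances, and Chernoff bounds that do not depend on the number of assignments.

## 1 Introduction

Records often carry several weights. An IP flow has a byte count and a packet count, and a point in a clustering problem has a cost under each candidate solution. One summary must then serve many weight assignments.

Cohen, Kaplan and Sen [1] proposed taking a bottom-$k$ sample for each assignment, using the same random seeds, and storing the union. Their inclusive estimator divides the weight of each stored key by its conditional probability of being in the union. This design is also the basis of multi-objective bottom-$k$ sampling [2], where the number of assignments can be very large.

Adding an assignment can only add keys to the summary, and can only lower the variance of each key's estimate. Queries, however, are sums over many keys. The step from keys to sums rests on the conjecture that estimates of different keys are uncorrelated [1, Conjecture 8.1], and the guarantee in [2, Theorem 4.1] takes this property for granted. Without it, per-key bounds leave open the possibility that the errors of the extra keys reinforce each other.

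We therefore ask: *by how much can keys sampled for other assignments increase the variance of a subpopulation estimate?*

### Contributions

The following results are for shared-seed IPPS ranks (priority sampling), $k\ge2$, and any finite number of assignments.

- **Inclusive versus plain estimators.** Let $a(J)$ and $a^0(J)$ be the inclusive and plain estimates of the weight $w(J)$ of a subpopulation $J$, where $w$ is one of the assignments. We prove
$$\operatorname{Var}[a(J)]\le\rho\operatorname{Var}[a^0(J)]+(\rho-1)\sum_{i\in J}w(i)^2,\qquad \rho=\tfrac12+\tfrac1{\sqrt e}.$$
The last term is negligible at low sampling rates. The constant $\rho$ is optimal for every $k$, already with two assignments. Without the last term, the best constant is in $[9/8,3/2]$.

- **A product identity.** The threshold of each key is set by at most one other key, its *parent*. A product of up to $k$ adjusted weights becomes exactly unbiased if we set it to zero whenever its keys contain a cycle of parents.

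- **Covariances.** All covariances are nonnegative. With positive weights and more than $k$ keys, two keys are uncorrelated only if their weight vectors are proportional. This refutes the conjecture. The variance of a sum is at most $3$ times the sum of per-key variances, and $3$ is optimal.

- **Error guarantees.** The bound $\operatorname{Var}[a(J)]\le w(J)w(I)/(k-1)$ stated in [2], where $I$ is the set of all keys, fails for every $k\ge2$. It holds after multiplication by $\rho$. We also obtain exponential tail bounds and an unbiased nonnegative variance estimator.

**Organization.** Section 2 discusses earlier work and Section 3 gives background. Section 4 defines the thresholds we study, and Section 5 proves the identity. Sections 6 and 7 bound the variance and the tails. Section 8 gives lower bounds, and Section 9 treats EXP ranks.

## 2 Related work

**A single assignment.** Duffield, Lund and Thorup [3] showed that in a priority sample, products of up to $k$ adjusted weights are unbiased. Cohen and Kaplan proved zero covariances for general rank distributions [4], and for coordinated samples with *global weights*, where a key has the same weight wherever it occurs [5]. The variance bound for priority sampling is due to Szegedy [7], with a short proof in [8]. Thorup [9] studied its concentration.

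**Adaptive thresholds.** The closest general theory is Ting's [6]. He proves that products are unbiased for *substitutable* and for *sequential* threshold rules. The union of samples corresponds to a maximum of thresholds, for which his composition theorem gives unbiased sums but does not determine their variance. For other rules he estimates products by *recalibration*, which lowers the thresholds. Our identity keeps the original thresholds, and so describes the inclusive estimator itself.

**Anticipating transformations.** The method has precedents in stochastic analysis. Jacobians of non-adapted maps appear in Ramer's change of variables formula [10]. Privault [11] derives identities for Poisson integrals under a condition that excludes cyclic dependence. In our setting cycles do occur, and most of the work goes into bounding their contribution.

## 3 Preliminaries

Let $I$ be a finite set of keys and $\mathcal W$ a finite set of assignments $w^{(b)}:I\to[0,\infty)$. Every key has positive weight in some assignment. Throughout, $k\ge2$. We write $f(J)=\sum_{i\in J}f(i)$ and $\mathsf E[V;\mathcal E]=\mathsf E[V\mathbf 1_{\mathcal E}]$.

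**Ranks.** The seeds $u_i$ are independent and uniform on $(0,1)$. The IPPS rank of $i$ under an assignment $w$ is $u_i/w(i)$. The bottom-$k$ sample consists of the $k$ keys with the smallest finite ranks, or all such keys if there are fewer.

Let $\tau_i$ be the $k$th smallest rank in $I\setminus\{i\}$, with $\tau_i=\infty$ if fewer than $k$ of these ranks are finite. Key $i$ is sampled exactly when $u_i$ is below the *plain threshold*
$$q_i=\min\{1,w(i)\tau_i\}\qquad(\text{with }0\cdot\infty=0).$$
We use the known bound [8, Claim 5]
$$\mathsf E[1/\tau_i]\le w(I)/(k-1).\tag{1}$$
Key $i$ is in the union of the samples exactly when $u_i$ is below the *inclusive threshold* $\max_{b\in\mathcal W}q_i^{(b)}$.

**Adjusted weights.** Given thresholds $p_i\in(0,1]$ that do not depend on $u_i$, and a function $f\ge0$ on the keys, put
$$X_i=\frac{\mathbf 1\{u_i<p_i\}}{p_i},\qquad a(i)=f(i)X_i .$$
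We call $i$ *sampled* if $u_i<p_i$. Conditioning on the other seeds gives
$$\mathsf E[a(i)]=f(i),\qquad \operatorname{Var}[a(i)]=f(i)^2\,\mathsf E[1/p_i-1].$$
Inclusive thresholds give the inclusive estimator, and plain thresholds give the plain estimator $a^0$. A subpopulation $J$ is selected by setting $f=0$ outside $J$. We write $\Sigma V[a]=\sum_i\operatorname{Var}[a(i)]$.

## 4 Lattice thresholds and parents

**Definition 4.1.** A *term* for key $i$ is a positive constant or a function $cu_j$ with $c>0$ and $j\ne i$. A *lattice system* gives each key $i$ a threshold $p_i\le1$ built from finitely many terms for $i$ by minima and maxima. The system is *$d$-robust* if each $p_i$ stays positive when at most $d-1$ of the other seeds are replaced by $0$.

A $k$th smallest value is a minimum, over $k$-element sets, of maxima. Hence the inclusive thresholds form a $k$-robust lattice system. So do the plain thresholds, on the keys of positive weight. Another example is the estimator of [1] for the maximum over dispersed weights, whose thresholds are
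$$\min\Big\{1,\ \max_b w^{(b)}(i)\cdot\min_b\tau_i^{(b)}\Big\}.\tag{2}$$

A lattice threshold $p_i$ is continuous and nondecreasing, and $p_i/u_j$ is nonincreasing in $u_j$. These properties hold for terms and are preserved by minima and maxima.

**Parents.** Call the seeds *generic* if, for each $i$, distinct terms of $p_i$ take distinct values. This holds almost surely. Near a generic point, $p_i$ coincides with a single term. If this term is $cu_j$, we call $j$ the *parent* of $i$ and write $\pi(i)=j$. If it is constant, $i$ has no parent. A key with a parent has $p_i<1$.

**Cycles.** A *cycle* is a nonempty set of sampled keys that $\pi$ permutes cyclically. Cycles are disjoint and have at least two keys.

For inclusive thresholds, the parent of a sampled key $i$ is the $(k+1)$st key of an assignment that maximizes $q_i^{(b)}$. The cycles can therefore be found from the seeds and weight vectors of the sampled keys, together with the $(k+1)$st smallest rank of each assignment.

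## 5 The forest estimator

For $A\subseteq I$ define
$$Y_A=\mathbf 1\{A\text{ contains no cycle}\}\prod_{i\in A}X_i .$$

**Theorem 5.1.** Consider a lattice system and a set $A$ such that each $p_i$, $i\in A$, stays positive when all seeds in $A$ are replaced by $0$. Then, almost surely,
$$\mathsf E[Y_A\mid u_j,\ j\notin A]=1 .$$
In particular, this holds in a $d$-robust system whenever $|A|\le d$.

*Proof.* Fix the seeds outside $A$ so that almost every $u\in(0,1)^A$ is generic. Terms that involve fixed seeds are now constants. Define the locally Lipschitz map $\Phi$ on $(0,1)^A$ by
$$\Phi_i(u)=u_i/p_i(u).$$
All keys of $A$ are sampled exactly when $\Phi(u)\in(0,1)^A$.

Let $N$ be the set of $v\in(0,1)^A$ that satisfy some equation $\prod_{i\in C}c_iv_i=1$, where $\emptyset\ne C\subseteq A$ and $c_i$ is the coefficient of a term of $p_i$. There are finitely many such equations, so $N$ is a null set. We show that every $v\in(0,1)^A\setminus N$ has exactly one preimage.

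*Existence.* The map $u\mapsto(v_ip_i(u))_{i\in A}$ is continuous from $[0,1]^A$ to itself, so it has a fixed point. This point satisfies $0<v_ip_i(0)\le u_i\le v_i<1$, and is a preimage of $v$.

*Uniqueness.* Suppose that $u\ne u'$ are preimages. Exchanging them if necessary, assume $\lambda=\max_iu_i'/u_i>1$. Let $Q$ be the set of keys attaining this maximum, and take $i\in Q$. Then $p_i(u')=\lambda p_i(u)$.

By distributivity, $p_i$ is a maximum of minima of terms. Choose a minimum that attains $p_i(u')$, and within it a term $\ell$ that is smallest at $u$. Then
$$\lambda p_i(u)=p_i(u')\le\ell(u')\le\lambda\ell(u)\le\lambda p_i(u).$$
Equality holds throughout. Hence $\ell=c_iu_j$ for some $j\in Q$, and $u_i=v_ic_iu_j$.

This defines a map $i\mapsto j$ from $Q$ to itself. Multiplying the equations $u_i=v_ic_iu_j$ along a periodic orbit gives $v\in N$, a contradiction.

*Change of variables.* Let $D$ be the set of generic $u$ for which all keys of $A$ are sampled and $A$ contains no cycle. The non-generic points form a null set, so their image is null. A generic point at which all of $A$ is sampled and $A$ contains a cycle is mapped into $N$, by multiplication along that cycle. Thus almost every $v\in(0,1)^A$ has exactly one preimage in $D$.

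On $D$ we have $\partial\Phi_i/\partial u_i=1/p_i$, and the only other nonzero entry of row $i$ can be in column $\pi(i)$. Since there is no cycle, the Jacobian matrix is triangular in a suitable order of the keys. The area formula gives
$$\int_D\prod_{i\in A}\frac1{p_i(u)}\,du=\int_{(0,1)^A}\big|D\cap\Phi^{-1}(v)\big|\,dv=1.\qquad∎$$

**Systems without cycles.** Multiplying the inequalities $u_i<c_iu_{\pi(i)}$ along a cycle gives $\prod c_i>1$. With one assignment, or with global weights, $c_i=w(i)/w(\pi(i))$, so cycles cannot occur. Theorem 5.1 therefore contains the product identity of [3]. In particular, the variance of the plain estimator is $\Sigma V[a^0]$.

**Aggregates over tuples.** In a $k$-robust system, $\sum_{|A|\le k}h(A)Y_A$ is an unbiased estimator of $\sum_{|A|\le k}h(A)$ for any function $h$.

Recalibration [6] instead uses the thresholds $\tilde p_i\le p_i$ obtained by setting the seeds of $A$ to $0$. Its estimator for $A$ has conditional second moment $\prod_{i\in A}1/\tilde p_i$. The variable $Y_A$ is bounded by this quantity and has conditional mean $1$. So for each $A$, its variance is at most that of the recalibrated estimator.

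## 6 Variance properties

In this section $(p_i)$ is a $2$-robust lattice system.

All variances are finite. Indeed, after the smallest of the other seeds is set to $0$, the threshold $p_i$ equals a term that does not involve that seed. So $p_i$ is at least a constant times the second smallest of the other seeds (taken as $1$ if there is none), and the reciprocal of that seed is integrable.

### 6.1 Covariances

**Theorem 6.1.** For $i\ne j$,
$$\operatorname{Cov}[X_i,X_j]=\mathsf E\big[X_iX_j;\ \{i,j\}\text{ is a cycle}\big]\ge0.\tag{3}$$
Consequently, an unbiased estimator of $\operatorname{Var}[a(I)]$ is
$$\sum_i(1-p_i)\,a(i)^2+2\sum_{\text{cycles }\{i,j\}}a(i)a(j).$$

*Proof.* Subtract $\mathsf E[Y_{\{i,j\}}]=1$ from $\mathsf E[X_iX_j]$ to get (3). The first sum in the estimator has expectation $\Sigma V[a]$. By (3), the second has expectation equal to the sum of the covariances. ∎

**Corollary 6.2.** Suppose that all weights are positive and $|I|>k$. For inclusive thresholds, $\operatorname{Cov}[X_i,X_j]=0$ if and only if the weight vectors of $i$ and $j$ are proportional.

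*Proof.* Let $c=\max_bw^{(b)}(i)/w^{(b)}(j)$ and $c'=\max_bw^{(b)}(j)/w^{(b)}(i)$. If the vectors are proportional, then $cc'=1$ and $\{i,j\}$ cannot be a cycle.

Otherwise $cc'>1$. Choose very small seeds $u_i,u_j$ with $u_i<cu_j$ and $u_j<c'u_i$. Give $k-1$ other keys far smaller seeds, and give any remaining keys seeds above $1/2$. Then $p_i=cu_j$ and $p_j=c'u_i$. So $\{i,j\}$ is a cycle with positive probability. ∎

### 6.2 Bounds in terms of per-key variances

**Two-key notation.** Fix all seeds except $x=u_i$ and $y=u_j$, and write $s=s(y)=p_i$ and $t=t(x)=p_j$. Let $U_i$ be the set of $y$ for which $\pi(i)=j$, and $U_j$ the set of $x$ for which $\pi(j)=i$.

Up to finitely many points, $U_i$ is a finite union of open intervals, on each of which $s$ is proportional to $y$. So $s$ is strictly increasing on $U_i$, and $ds/s=dy/y$ there. The same holds for $t$ on $U_j$. By (3),
$$\operatorname{Cov}[X_i,X_j]=\mathsf E[K],\qquad K=\iint_\Gamma\frac{dx\,dy}{s(y)t(x)},\tag{4}$$
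where $\Gamma=\{(x,y)\in U_j\times U_i:\ x<s(y),\ y<t(x)\}$.

**Theorem 6.3.** For every $f\ge0$,
$$\Sigma V[a]\le\operatorname{Var}[a(I)]\le3\,\Sigma V[a].$$

*Proof.* The lower bound follows from (3). For the upper bound, define two functions on the unit square:
$$G_i(\alpha,\beta)=\int_{U_i}\frac{\mathbf 1\{\alpha<s(y),\ \beta<y\}}{y\,s(y)}\,dy,\qquad G_j(\alpha,\beta)=\int_{U_j}\frac{\mathbf 1\{\alpha<x,\ \beta<t(x)\}}{x\,t(x)}\,dx .$$
Their inner product in $L^2$ is
$$\iint_{U_j\times U_i}\frac{\min\{x,s\}\min\{y,t\}}{xy\,st}\,dx\,dy\ \ge K,$$
since the integrand equals $1/(st)$ on $\Gamma$. Monotonicity of $s$ gives
$$\|G_i\|^2=2\int_{U_i}\int_{y'\in U_i,\ y'>y}\frac{dy'}{y's(y')}\,dy\le2\int_{U_i}\int_{s(y)}^1\frac{d\sigma}{\sigma^2}\,dy=2H_i,$$
where $H_i=\int_{U_i}(1/s-1)\,dy$. The same bound holds for $j$. By Cauchy–Schwarz, $K\le2\sqrt{H_iH_j}$, and so
$$f(i)f(j)K\le f(i)^2H_i+f(j)^2H_j .$$
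Now $\mathsf E[H_i]=\mathsf E[1/p_i-1;\ \pi(i)=j]$, and a key has at most one parent. Summing over ordered pairs bounds the sum of the covariances by $2\,\Sigma V[a]$. ∎

The remaining bounds divide the contribution of a cycle between its two keys. Let $\Gamma_y=\{x:(x,y)\in\Gamma\}$.

**Lemma 6.4.** For each $i$ with $f(i)>0$, let $B_i\ge0$ be a function of the seeds other than $u_i$. Suppose that for each ordered pair of such keys there is a function $\lambda_{ij}\ge0$ of the seeds with
$$2f(i)f(j)\le\lambda_{ij}f(i)^2+\lambda_{ji}f(j)^2\ \text{ on }\Gamma,\qquad\int_{\Gamma_y}\frac{\lambda_{ij}}{t(x)}\,dx\le B_i\ \text{ for }y\in U_i .$$
Then
$$\operatorname{Var}[a(I)]\le\sum_if(i)^2\,\mathsf E\Big[\frac{1+B_i}{p_i}-1;\ p_i<1\Big].$$

*Proof.* By (4), $2\operatorname{Cov}[a(i),a(j)]$ is at most $f(i)^2\,\mathsf E[B_i/p_i;\pi(i)=j]$ plus the symmetric expression. Sum over unordered pairs and add $\Sigma V[a]$. The events $\pi(i)=j$ are disjoint for different $j$, and each implies $p_i<1$. ∎

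**Lemma 6.5.** Suppose $\Gamma_y\neq\emptyset$, and let $t_0$ and $t_1$ be the infimum and supremum of $t$ on $\Gamma_y$. Then $y\le t_0$, and $x/t(x)\le s(y)/t_1$ for all $x\in\Gamma_y$. For measurable $\psi\ge0$,
$$\int_{\Gamma_y}\psi(t(x))\,\frac{dx}x\le\int_{t_0}^{t_1}\psi(t)\,\frac{dt}t .$$

*Proof.* The first claim follows from the definition of $\Gamma$. For $x\le x'$ in $\Gamma_y$ we have $x/t(x)\le x'/t(x')\le s(y)/t(x')$. Letting $t(x')$ approach $t_1$ gives the second claim. The third is the substitution $t=t(x)$. ∎

**Theorem 6.6.** For every $f\ge0$,
$$\operatorname{Var}[a(I)]\le\Big(1+\frac2e\Big)\sum_if(i)^2\,\mathsf E[1/p_i;\ p_i<1].$$

*Proof.* Take $\lambda_{ij}=\sqrt{yt/(xs)}$. Then $\lambda_{ij}\lambda_{ji}=1$, which gives the first condition of Lemma 6.4. By Lemma 6.5,
$$\int_{\Gamma_y}\frac{\lambda_{ij}}t\,dx=\int_{\Gamma_y}\sqrt{\frac ys\cdot\frac xt}\ \frac{dx}x\le\sqrt{\frac{t_0}{t_1}}\,\ln\frac{t_1}{t_0}\le\frac2e .$$
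Apply Lemma 6.4 with $B_i=2/e$. ∎

**Corollary 6.7.** Let $f$ be a nonnegative linear combination, or a pointwise maximum, of assignments in $\mathcal W$. For every $J$, the inclusive estimator satisfies
$$\operatorname{Var}[a(J)]\le(1+2/e)\,f(J)f(I)/(k-1).$$

*Proof.* In both cases, each key with $f(i)>0$ has an assignment $b$ with $f(i)/f(I)\le w^{(b)}(i)/w^{(b)}(I)$. Applying (1) to $b$ gives $\mathsf E[1/p_i;p_i<1]\le f(I)/((k-1)f(i))$. Now apply Theorem 6.6 to $f\mathbf 1_J$. ∎

### 6.3 Inclusive versus plain estimators

Let $\rho=\frac12+\frac1{\sqrt e}$ and $\rho'=\frac2{\sqrt e}\approx1.213$. We first prove an inequality for three functions on $(0,\infty)$. Each equals $1$ at $z=1$, and its other values are as follows.

| | $z<1$ | $z>1$ |
|---|---|---|
| $g_1(z)$ | $\max\{0,\,1-1/(2z)\}$ | $\min\{2,\,1+z/2\}$ |
| $g_2(z)$ | $0$ | $2$ |
| $g_3(z)$ | $1/2$ | $2$ |

The first two satisfy $g(z)+g(1/z)=2$. The third satisfies $g(z)g(1/z)=1$.

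**Lemma 6.8.** For $Z\ge1$ and $0<v\le Z$, the quantity $v\int_v^Zg(z)\,dz/z$ is at most $\rho Z-1$ for $g=g_1$, at most $2(Z-1)$ for $g=g_2$, and at most $\rho'Z-1$ for $g=g_3$.

*Proof.* We use the tangent-line inequality
$$\ln m+\tfrac12\le m/\sqrt e\qquad(m>0).\tag{5}$$

*The function $g_1$.* First let $\frac12\le v\le1$ and put $B=1/v$. Since $g_1(z)\le1+z/2$ and $B+Z\le BZ+1$,
$$B+\int_v^Zg_1\frac{dz}z\le B+\ln B-\frac{B-1}2+\ln Z+\frac{Z-1}2\le\ln(BZ)+\frac{BZ+1}2\le\rho BZ .$$
Dividing by $B$ gives the claim. Decreasing $v$ below $\frac12$ leaves the integral unchanged, so that case follows too.

For $v>1$ put $m=Z/v$ and write $\int_v^Z=\int_1^m+\int_m^Z-\int_1^v$. The first integral is at most $\rho m-1$, by the case $v=1$. The second is at most $2\ln v$. Since $2-g_1(z)\le1/z$ for $z>1$,
$$\int_v^Zg_1\frac{dz}z\le\rho m-1+\int_1^v\frac{2-g_1(z)}z\,dz\le\rho m-\frac1v .$$
Multiplying by $v$ gives the claim.

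*The function $g_2$.* We may assume $v\ge1$. Then $2v\ln(Z/v)\le2(Z-v)\le2(Z-1)$.

*The function $g_3$.* For $v\ge1$, (5) gives $2v\ln(Z/v)\le\rho'Z-v\le\rho'Z-1$. For $v\le1$ the quantity is $v\,(2\ln Z-\frac12\ln v)$. If $Z\ge e^{1/4}$, it is largest at $v=1$. Otherwise its maximum is $Z^4/(2e)$. This convex function is below $\rho'Z-1$ at $Z=1$ and at $Z=e^{1/4}$, and hence between them. ∎

The next theorem applies in particular to the inclusive estimator and any $w\in\mathcal W$.

**Theorem 6.9.** Let $w$ be an assignment whose plain thresholds satisfy $q_i\le p_i$ for all $i$.

1. For $f=w$ and every $J\subseteq I$,
$$\operatorname{Var}[a(J)]\le\rho\operatorname{Var}[a^0(J)]+(\rho-1)\sum_{i\in J}w(i)^2,\tag{6}$$
$$\operatorname{Var}[a(J)]\le\rho\,\frac{w(J)w(I)}{k-1},\tag{7}$$
$$\operatorname{Var}[a(J)]\le\tfrac32\operatorname{Var}[a^0(J)].\tag{8}$$
2. For every $f\ge0$ that vanishes wherever $w$ does,
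$$\operatorname{Var}[a(I)]\le\rho'\operatorname{Var}[a^0(I)]+(\rho'-1)\sum_if(i)^2 .$$

*Proof.* Consider keys $i,j$ of positive weight, in the two-key notation, and put
$$Z_i=\frac{p_i}{q_i}\ge1,\qquad z=\frac{s/w(i)}{t/w(j)} .$$
Exchanging $i$ and $j$ replaces $z$ by $1/z$.

We first show that $z\le Z_i$ on $\Gamma$. There both thresholds are below $1$, so $q_i=w(i)\tau_i$ and $w(j)\tau_j=q_j\le t$. Let $\sigma$ be the $(k-1)$st smallest $w$-rank outside $\{i,j\}$. Then $\sigma\le\tau_j\le t/w(j)$. Since $y<t$,
$$\tau_i\le\max\{\sigma,\ y/w(j)\}\le t/w(j),$$
which is equivalent to $z\le Z_i$.

Now take $\lambda_{ij}=g(z)\,w(j)/w(i)$. The first condition of Lemma 6.4 holds for $f=w\mathbf 1_J$ when $g$ is $g_1$ or $g_2$, and for every $f$ when $g=g_3$. Fix $y$, and let $v$ be the value of $z$ at $t=t_1$. Lemma 6.5 gives
$$\int_{\Gamma_y}\frac{\lambda_{ij}}t\,dx=\frac{w(j)}{w(i)}\int_{\Gamma_y}g(z)\,\frac xt\,\frac{dx}x\le\frac{w(j)\,s}{w(i)\,t_1}\int_{t_0}^{t_1}g(z)\frac{dt}t\le v\int_v^{Z_i}g(z)\frac{dz}z .$$
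So Lemma 6.8 supplies a bound $B_i$ for each choice of $g$.

With $g_1$ we have $B_i=\rho Z_i-1$. Lemma 6.4 gives
$$\operatorname{Var}[a(J)]\le\sum_{i\in J}w(i)^2\,\mathsf E[\rho/q_i-1;\ q_i<1].$$
Since $\operatorname{Var}[a^0(J)]=\sum_{i\in J}w(i)^2\,\mathsf E[1/q_i-1]$, this implies (6). Each summand is also at most $\rho\,w(i)\,\mathsf E[1/\tau_i]$, so (1) gives (7).

With $g_2$ we have $B_i=2(Z_i-1)$. Let $S=\sum_{i\in J}\operatorname{Var}[a(i)]$ and $V_0=\operatorname{Var}[a^0(J)]$. Lemma 6.4 gives $\operatorname{Var}[a(J)]\le2V_0-S$, and Theorem 6.3 gives $\operatorname{Var}[a(J)]\le3S$. Averaging these with coefficients $3/4$ and $1/4$ gives (8).

With $g_3$ we have $B_i=\rho'Z_i-1$, and part 2 follows in the same way as (6). ∎

We say that $J$ has *sampling rate at most $\varepsilon$* if $\mathsf E[1/q_i]\ge1/\varepsilon$ for every $i\in J$. For $\varepsilon<1$, (6) then bounds the variance ratio by $(\rho-\varepsilon)/(1-\varepsilon)$. Section 8 shows that the limit $\rho$ is optimal. At all sampling rates, (7) increases the usual bound on the standard error by less than $5.2\%$.

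## 7 Tail bounds

We use Theorem 5.1 for all sets $A$ at once. In the resulting generating function, a cycle costs no more than merging two of its keys.

**Theorem 7.1.** For every lattice system, $f\ge0$, $M>0$ and $0<\delta\le1$,
$$\Pr\big[|a(I)-f(I)|\ge\delta f(I)\big]\le2\exp\Big(-\frac{\delta^2f(I)}{6M}\Big)+\Pr\big[\exists i:\ p_i<\min\{1,f(i)/M\}\big].$$

*Proof.* Replace each $p_i$ by $\max\{p_i,\min\{1,f(i)/M\}\}$. The result is again a lattice system, and the estimate changes only on the last event in the statement. We work with the new system.

Let $I'=\{i:0<f(i)<M\}$. Keys outside $I'$ have $a(i)=f(i)$. Keys in $I'$ have $a(i)\le M$, and their thresholds are bounded below by positive constants. So Theorem 5.1 applies to every $A\subseteq I'$.

For real $\theta$, put $\lambda=(e^\theta-1)/(2M)$ and $x_i=\lambda a(i)$ for $i\in I'$. Note that $x_i>-\frac12$. Let $P$ be the sum of $\prod_{i\in A}x_i$ over all $A\subseteq I'$ that contain no cycle. Theorem 5.1 gives
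$$\mathsf E[P]=\prod_{i\in I'}(1+\lambda f(i))\le e^{\lambda f(I')} .$$

Since cycles are disjoint, $P$ factors. Each cycle $C\subseteq I'$ contributes $\prod_C(1+x_l)-\prod_Cx_l$, and each remaining key contributes $1+x_l$. Choose two keys $i,j$ of a cycle $C$. Since $x_ix_j\ge0$ and $|x_l|\le1+x_l$,
$$\prod_{l\in C}(1+x_l)-\prod_{l\in C}x_l\ \ge\ (1+x_i+x_j)\prod_{l\in C\setminus\{i,j\}}(1+x_l)\ >0 .$$
Thus $P$ is at least a product of factors $1+\lambda m$, where the numbers $m$ lie in $[0,2M]$ and sum to $a(I')$.

By convexity, $1+\lambda m\ge e^{\theta m/(2M)}$ on this interval. Hence $P\ge e^{\theta a(I')/(2M)}$. Using $a(I)-f(I)=a(I')-f(I')$ and $f(I')\le f(I)$, we obtain
$$\mathsf E\exp\Big(\theta\,\frac{a(I)-f(I)}{2M}\Big)\le\exp\Big((e^\theta-1-\theta)\frac{f(I)}{2M}\Big).$$
Markov's inequality with $\theta=\ln(1+\delta)$ and with $\theta=-\delta$ bounds each tail by $\exp(-\delta^2f(I)/(6M))$. ∎

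**Corollary 7.2.** For $w\in\mathcal W$, $w(J)>0$ and $0<\delta\le1$, the inclusive estimator satisfies
$$\Pr\big[|a(J)-w(J)|\ge\delta w(J)\big]\le3\exp\Big(-\frac{\delta^2k\,w(J)}{12\,w(I)}\Big).$$

*Proof.* Take $f=w\mathbf 1_J$ and $M=2w(I)/k$. If $p_i<\min\{1,w(i)/M\}$, then $\tau_i<1/M$, so at least $k$ keys have $u_j<w(j)/M$. These events are independent, and their probabilities sum to at most $k/2$. By the Chernoff bound, at least $k$ of them occur with probability at most $e^{-k/6}$. ∎

## 8 Lower bounds

**Theorem 8.1.** For inclusive estimators, the following hold.

1. For every $k\ge2$, the coefficient $\rho$ of $\operatorname{Var}[a^0(J)]$ in (6) cannot be reduced, whatever constant multiplies the last term. This holds with two assignments and arbitrarily low sampling rates.
2. The constants $1+2/e$ in Theorem 6.6 and $3$ in Theorem 6.3 cannot be reduced.
3. The constant in (8) cannot be less than $9/8$.
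4. For every $k\ge2$, (7) is false with $1$ in place of $\rho$.

*Proof.* We use two families of data sets.

**Two light keys.** Take $k-1$ heavy keys, each of weight $e^L$ in every assignment. Take two light keys $J=\{1,2\}$, whose weights in three assignments are $(1,1)$, $(c,1)$ and $(1,d)$, with $c,d\ge1$. Let $w$ be the first assignment and let $L\to\infty$.

If $\zeta$ is the largest rank of a heavy key, then $\mathsf E\ln(1/\zeta)=L+O(1)$, and
$$q_1=\max\{\zeta,u_2\},\quad q_2=\max\{\zeta,u_1\},\quad p_1=\min\{1,cq_1\},\quad p_2=\min\{1,dq_2\}.$$
Up to $O(1)$, we get $\mathsf E[1/q_1]=\mathsf E[1/q_2]=L$, $\mathsf E[1/p_1]=L/c$ and $\mathsf E[1/p_2]=L/d$.

The light keys form a cycle exactly when $\zeta<u_1<1/d$, $\zeta<u_2<1/c$ and $1/d<u_1/u_2<c$. Integrating $1/(cd\,u_1u_2)$ over this region and using (3) gives
$$\operatorname{Var}[a(J)]=\Big(\frac1c+\frac1d+\frac{2\ln(cd)}{cd}\Big)L+O(1),\qquad\operatorname{Var}[a^0(J)]=2L+O(1).$$
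For $c=\sqrt e$ and $d=1$ there are two distinct assignments, and the ratio tends to $\rho$. This proves part 1. For $c=d=e$, the ratio of $\operatorname{Var}[a(J)]$ to $\mathsf E[1/p_1]+\mathsf E[1/p_2]$ tends to $1+2/e$.

**One assignment per key.** Take $n>k$ keys and $w\equiv1$. For each key, add an assignment that gives it weight $c>1$ and gives all other keys weight $1$. Then $p_i=\min\{1,c\tau_i\}$, where $\tau_i$ is the $k$th smallest of the other seeds. The variable $\tau_i$ has distribution $\mathrm{Beta}(k,n-k)$, so $\mathsf E[1/\tau_i]=(n-1)/(k-1)$.

The only possible cycle consists of the keys with the $k$th and $(k+1)$st smallest seeds, $x<y$. It occurs when $y<cx$ and $cy<1$. Integrating $2/(c^2xy)$ against the joint density of these order statistics gives
$$\sum_{i\ne j}\operatorname{Cov}[X_i,X_j]=\frac{2(1-c^{1-k})}{c^2(k-1)}\cdot\frac{n!}{(k-1)!\,(n-k-1)!}\int_0^{1/c}y^{k-2}(1-y)^{n-k-1}\,dy .$$

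For fixed $k$ and $c$, it follows that
$$\lim_{n\to\infty}\frac{k-1}{n^2}\operatorname{Var}[a(I)]=\frac1c+\frac{2(1-c^{1-k})}{c^2(k-1)} .$$
At $c=1$ the right side equals $1$ and has derivative $1$. This proves part 4.

For $k=n-1$, the plain variance is $n/(n-2)$, and
$$\Sigma V[a]=\frac{n\,c^{1-n}}{n-2},\qquad\sum_{i\ne j}\operatorname{Cov}[X_i,X_j]=\frac{2n(n-1)}{(n-2)^2}\,c^{-n}(1-c^{2-n}).$$
Let $n\to\infty$ with $c^{-n}=\eta\in(0,1)$ fixed. Then
$$\operatorname{Var}[a^0(I)]\to1,\qquad\Sigma V[a]\to\eta,\qquad\operatorname{Var}[a(I)]\to3\eta-2\eta^2 .$$
Letting $\eta\to0$ completes part 2, and $\eta=3/4$ gives part 3. ∎

**Dispersed weights.** Keep the first assignment of the first family, and add one that gives key $1$ weight $c>1$ and all other keys weight $0$. The thresholds (2) of the light keys are then $p_1$ and $p_2$ above, with $d=1$. So the zero-covariance conjecture also fails for the dispersed maximum estimator.

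## 9 EXP ranks

For weighted sampling without replacement, the ranks are $\xi_i/w(i)$, where $u_i=F(\xi_i)$ and $F(t)=1-e^{-t}$. The inclusive threshold is
$$p_i=F(h_i),\qquad h_i=\max_bw^{(b)}(i)\,\tau_i^{(b)} .$$
Either $h_i\equiv\infty$, in which case $i$ has no parent, or $h_i$ is built from terms $c\,\xi_j$ by minima and maxima. Parents and cycles are defined as before.

Let $\kappa(t)=tF'(t)/F(t)=t/(e^t-1)$, which is strictly decreasing. For a sampled key put $\gamma_i=\kappa(h_i)/\kappa(\xi_i)\in[0,1)$, and for a cycle put $\gamma_C=\prod_{i\in C}\gamma_i$. A cycle now discounts the product instead of cancelling it.

**Theorem 9.1.** For the inclusive estimator with shared-seed EXP ranks and $|A|\le k$,
$$\mathsf E\Big[\prod_{i\in A}X_i\prod_{\text{cycles }C\subseteq A}(1-\gamma_C)\Big]=1 .$$
All covariances are nonnegative. For $f=w\in\mathcal W$ and every $J$,
$$\operatorname{Var}[a(J)]\le2\,w(J)w(I)/(k-1).$$

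*Proof.* Use the map $\Phi$ from Theorem 5.1. A preimage of $v\in(0,1)^A$ exists by the same fixed-point argument, applied on $\prod_i[0,v_i]$.

Suppose that $\xi\ne\xi'$ give two preimages, and that $\lambda=\max_i\xi_i'/\xi_i>1$ is attained at $i$. Then $h_i$ is finite, since otherwise $u_i=v_i=u_i'$. Also $h_i(\xi')\le\lambda h_i(\xi)$. Since $\xi_i<h_i(\xi)$ and $\kappa$ is strictly decreasing,
$$v_i\ge\frac{F(\lambda\xi_i)}{F(\lambda h_i(\xi))}>\frac{F(\xi_i)}{F(h_i(\xi))}=v_i ,$$
a contradiction.

At a generic point, the matrix $(\partial\ln\Phi_i/\partial\ln u_j)$ has ones on the diagonal. Its only other entries are $-\kappa(h_i)/\kappa(\xi_{\pi(i)})$, in the positions $(i,\pi(i))$ with $\pi(i)\in A$. When all of $A$ is sampled, its determinant is therefore $\prod_C(1-\gamma_C)$. The area formula gives the identity.

For two keys, the identity says that
$$\operatorname{Cov}[X_i,X_j]=\mathsf E[X_iX_j\gamma_i\gamma_j;\ \{i,j\}\text{ is a cycle}]\ge0 .$$
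Cycles are disjoint, so the covariances within $J$ sum to at most $\sum_{i\in J}\mathsf E[a(i)^2\gamma_i^2]$.

The function $e^{-t}/\kappa(t)^2=\big(\sinh(t/2)/(t/2)\big)^2$ is increasing. Conditionally on the other seeds, with $h=h_i$ finite, the mean of $X_i^2\gamma_i^2$ is therefore
$$\frac{\kappa(h)^2}{F(h)^2}\int_0^h\frac{e^{-t}}{\kappa(t)^2}\,dt\le\frac{he^{-h}}{F(h)^2}\le\frac1h .$$
Also $1/F(h)-1\le1/h$. Since $h_i\ge w(i)\tau_i$, we obtain $\operatorname{Var}[a(J)]\le2\sum_{i\in J}w(i)\,\mathsf E[1/\tau_i]$.

Finally, (1) holds for EXP ranks. The gaps between successive ranks are conditionally exponential with rates at most $w(I)$. So $\tau_i$ stochastically dominates a Gamma variable of shape $k$ and rate $w(I)$, whose reciprocal has mean $w(I)/(k-1)$. ∎

## 10 Conclusion

Keys sampled for other assignments can increase the variance of a subpopulation estimate. With shared seeds, the only cause is a pair of sampled keys that set each other's thresholds. Such pairs are disjoint and can be recognized in the summary. For priority sampling, they cost at most a factor of $\frac12+\frac1{\sqrt e}$ in the limit of low sampling rates, and this is tight.

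We have not determined the exact worst-case ratio over all sampling rates, which lies in $[9/8,3/2]$. We do not claim optimal constants in (7), in part 2 of Theorem 6.9, in the tail bounds, or for EXP ranks. Independent sketches and independent-differences ranks use several seeds per key, and our results do not cover them.

## References

[1] E. Cohen, H. Kaplan and S. Sen. Coordinated weighted sampling for estimating aggregates over multiple weight assignments. *VLDB*, 2009. Extended version: arXiv:0906.4560.

[2] E. Cohen. Multi-objective weighted sampling. arXiv:1509.07445, 2015.

[3] N. Duffield, C. Lund and M. Thorup. Priority sampling for estimation of arbitrary subset sums. *Journal of the ACM* 54(6), 2007.

[4] E. Cohen and H. Kaplan. Tighter estimation using bottom-$k$ sketches. *VLDB*, 2008.

[5] E. Cohen and H. Kaplan. Leveraging discarded samples for tighter estimation of multiple-set aggregates. *SIGMETRICS*, 2009. arXiv:0903.0625.

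[6] D. Ting. Adaptive threshold sampling. *SIGMOD*, 2022. arXiv:1708.04970.

[7] M. Szegedy. The DLT priority sampling is essentially optimal. *STOC*, 2006.

[8] M. Daliri, J. Freire, C. Musco, A. Santos and H. Zhang. Simple analysis of priority sampling. arXiv:2308.05907, 2023.

[9] M. Thorup. Bottom-$k$ and priority sampling, set similarity and subset sums with minimal independence. *STOC*, 2013.

[10] R. Ramer. On nonlinear transformations of Gaussian measures. *Journal of Functional Analysis* 15, 1974.

[11] N. Privault. Girsanov identities for Poisson measures under quasi-nilpotent transformations. *Annals of Probability* 40, 2012. arXiv:1205.5158.
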